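\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\se}{\widehat{\operatorname{se}}}
\newcommand{\step}[2]{\medskip\noindent\textsc{Step #1.} \emph{#2.}}

\title{Debiasing Without Learning for Count Data: a Sharp Threshold of Two Observations per Nuisance Parameter in the Partially Linear Poisson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

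\begin{document}
\maketitle

\begin{abstract}
Debiased machine learning for the partially linear Poisson model relies on an accurate estimate of the nuisance function. We ask what is possible when that function cannot be estimated consistently. The data form $n$ strata of $T$ counts. In each stratum, the baseline log-mean combines $r$ real features with its own coefficients, which may also drive treatment. This covers patient-specific slopes, interactive fixed effects, and piecewise linear nuisance functions whose number of pieces is proportional to the sample size. For generic features, no exactly unbiased estimating equation exists. We prove that, for fixed $T>r$, the minimax rate for the treatment effect is $n^{-1/2+o(1)}$ if $T>2r$ and $n^{-o(1)}$ if $T\le 2r$. The threshold is the same when the features are unknown common factors. With known features and $T>2r$, a closed-form estimator attains the rate and gives a valid Wald interval without a propensity score model. The $o(1)$ in its exponent cannot be replaced by a power of $\log n$. The factor of two is arithmetic in origin: $r$ dimensions are lost to the nuisance coefficients, and up to $r$ more to integer vectors lying close to the feature space. For almost every fixed feature space, $T>r$ is enough.
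\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
\citet{zhou} estimate the effect of a binary treatment on a count under the model $Y\mid A,X\sim\mathrm{Poisson}(e^{\theta_0A+g_0(X)})$. They fit $g_0$ by a neural network and apply debiased machine learning \citep[DML;][]{dml}. Their root-$n$ theory asks that $g_0$ and the propensity score both be learned with error $o_p(n^{-1/4})$. For a nuisance model with many free weights, this typically requires far more than $\sqrt n$ observations per weight.

One special case suggests that the Poisson model tolerates much more flexibility. If $g_0$ is constant within strata, two observations per stratum already give root-$n$ inference, although no stratum effect is estimated consistently \citep{hhg}. The argument cancels a common multiplicative factor. It fails once a stratum has its own slope on a continuous feature. That happens when patients respond differently to a time-varying covariate, when they load differently on shared seasonal patterns, or when $g_0$ is a ReLU network with few observations in each linear piece. We then face the incidental parameter problem of \citet{ns}. This paper determines how many observations per nuisance parameter are needed to overcome it.

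\subsection{Literature review}
In linear models, unit-specific slopes can be projected out whenever the number of periods $T$ exceeds the number of slopes $r$ \citep{cham92}. Unknown factors can be handled at fixed $T$ by quasi-differencing \citep{hnr,als}. For nonlinear likelihoods, functional differencing \citep{bon12} seeks moments that are unbiased at every nuisance value. Such moments need not exist \citep{cham10}, and in our model they generically do not. Mixture likelihoods can still be consistent \citep{kw}, but that theory gives no rate.

Other methods need the nuisance to become learnable. Higher-order orthogonal scores \citep{hoif,bjw} weaken the $n^{-1/4}$ requirement; in a panel of $n$ units, order $q$ requires $n=o(T^q)$. \citet{ck} let the order grow and obtain root-$n$ inference for certain smooth functionals in dimension $o(n/\log^2n)$. \citet{dw} and \citet{bdpw} construct approximately unbiased moments whose bias falls as $T$ grows. The theory of \citet{cfw} for Poisson and other nonlinear factor models also takes $T\to\infty$.

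Several of our tools are borrowed. Estimating a functional through a polynomial approximation, with a lower bound by moment matching, follows \citet{lns}, \citet{cl}, and \citet{wy}. Used directly, that method gives only the rate $n^{-o(1)}$ here. Our improvement uses the classical device of summing a function over a lattice to make it periodic. \citet{cp03,cp10} studied the size of polynomials on exponential curves and its dependence on Diophantine properties, and Lemma~\ref{lem:curve} below is a crude inequality of their type.

\subsection{Our contribution}
To our knowledge, no polynomial rate was known at fixed $T$ for Poisson models with unrestricted slopes on general real features, or with unknown factors. We
(1) prove that the minimax exponent jumps from $0$ to $1/2$ at $T=2r+1$;
(2) construct a closed-form, asymptotically normal estimator above this threshold;
(3) establish the same threshold for unknown factors;
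and (4) show that $T>r$ suffices for almost every fixed feature space.
In the model of \citet{zhou} with a scalar covariate, it follows that a ReLU network with a given first layer and almost $n/2$ hidden units still permits valid inference at rate $n^{-1/2+o(1)}$.

\section{Model setup and estimating equations}
We first describe the model and then derive the score.

\subsection{Poisson model with stratum-specific coefficients}
There are $n$ independent strata. Stratum $i$ has counts $Y_i\in\mathbb N^T$, treatments $A_i\in\{0,1\}^T$, a feature matrix $\Phi_i\in\RR^{T\times r}$, and unobserved coefficients $\alpha_i\in\RR^r$. Given $(A_i,\Phi_i,\alpha_i)$, the counts are independent and
\begin{equation}\label{eq:model}
Y_{it}\sim\mathrm{Poisson}(e^{\eta_{it}}),\qquad \eta_i=\theta_0A_i+g_i,\qquad g_i=\Phi_i\alpha_i .
\end{equation}
The features matter only through their column space $V_i\subset\RR^T$. We consider two cases. With \emph{known features}, the $V_i$ are observed and may differ across strata. With \emph{unknown features}, all $V_i$ equal one unobserved subspace $V$; this is the interactive fixed effects model.

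We write $|\cdot|$ for the Euclidean norm and $\Pi_V$ for orthogonal projection onto $V$. Scalar functions act on vectors coordinatewise.

\subsection{A nearly unbiased score function}\label{sec:score}
If $v\perp V_i$, then $v^\top\eta_i=\theta_0v^\top A_i$ is free of the nuisance. However, counts give unbiased estimators of polynomials in the means, and not of their logarithms. For $F(\lambda)=\sum_zc_z\lambda^z$, define
\begin{equation}\label{eq:U}
\cU_i(F;\theta)=\sum_z c_z\,e^{-\theta A_i^\top z}\prod_{t=1}^T Y_{it}(Y_{it}-1)\cdots(Y_{it}-z_t+1).
\end{equation}
Its conditional mean is $F(e^{\eta_i-\theta A_i})$.

A nonzero integer vector $z\perp V_i$, with positive and negative parts $z^\pm$, gives the exact moment $F=\lambda^{z^+}-\lambda^{z^-}$. Stratum intercepts are of this kind. For generic $V_i$ there is no such $z$. The complete sufficient statistic $\Pi_{V_i}Y_i$ then determines $Y_i$, so zero is the only statistic with mean zero for all $g_i$.

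One can instead approximate each logarithm by a polynomial of degree $k$. The error is $e^{-\Theta(k)}$ and the variance is $e^{\Theta(k\log k)}$. This forces $k=O(\log n/\log\log n)$ and leaves a bias of $n^{-o(1)}$. We do better by asking for accuracy only near $V_i$. Set
\begin{equation}\label{eq:tuning}
N=\log n,\qquad J=N^{1/(T+4)},\qquad k=N/J,\qquad s=N/J^2,\qquad D=\lceil J\rceil .
\end{equation}
Fix a subspace $V$. Call $\ell\in\ZZ^T$ \emph{resonant} if $|\ell|\le J$ and $\dist(\ell,V)<J^{-T-1}$. Let $L(V)$ be the span of the resonant vectors, and let $\mathcal N$ be the set of nonresonant $\ell\in\ZZ^T$ with $|\ell|\le J$. For $\zeta\in\mathbb C^T$ and an affine function $h$, put
\begin{gather}
Q(\zeta)=\prod_{\ell\in\mathcal N}\bigl\{1+(a_\ell^\top\zeta)^2\bigr\}^{D},\qquad
a_\ell=\frac{\Pi_{V^\perp}\ell}{2\pi|\Pi_{V^\perp}\ell|^2},\nonumber\\
\Theta_h(\zeta)=\sum_{\ell\in\ZZ^T}(hQ)(\zeta+2\pi\ii\ell)\,
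\exp\bigl\{s(\zeta+2\pi\ii\ell)^\top(\zeta+2\pi\ii\ell)\bigr\}.\label{eq:Theta}
\end{gather}
The sum has period $2\pi\ii$ in each coordinate, so it is a Laurent series $\sum_zc_z(h)\lambda^z$ in $\lambda=e^\zeta$. With $B$ the bound in Assumption~\ref{as:reg} below, we truncate it and clear the negative powers:
\begin{equation}\label{eq:F}
4\prod_{t=1}^T(e^{2B}\lambda_t)^{\lceil10k\rceil}\sum_{|z|\le10k}c_z(h)\lambda^z .
\end{equation}
Denote this polynomial by $W$ when $h=1$, and by $F_v$ when $h(\zeta)=v^\top\zeta$.

We want $F_v(e^\eta)\approx(v^\top\eta)W(e^\eta)$ for $\eta$ near $V$. The term $\ell=0$ of (\ref{eq:Theta}) satisfies this relation exactly. The Gaussian factor suppresses the terms with $|\ell|>J$, and the zeros of $Q$ remove those with $\ell\in\mathcal N$. The resonant terms remain, but they too satisfy the relation if $v\perp L(V)$. We therefore need a nonzero $v$ orthogonal to both $V$ and $L(V)$. Each has dimension at most $r$, so such a $v$ exists when $T>2r$.

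\section{Estimation procedure}\label{sec:proc}
Split the strata into two halves, $I_1$ and $I_2$. A ratio with zero denominator is set to zero.

\subsection{Pilot estimation}
Let $p$ be a Taylor polynomial of $\log\lambda$ about $e^{2B}$, of degree $O(k)$, such that $|p(e^x)-x|\le e^{-bk}$ for $|x|\le 2B$. Here $b=2C_0+5$, with $C_0$ from Proposition~\ref{prop:score}. For known features, let $\bar A_i=\Pi_{V_i^\perp}A_i$ and
\[
\tilde\theta=\frac{\sum_{i\in I_1}\cU_i\bigl(\bar A_i^\top p(\lambda);0\bigr)}{\sum_{i\in I_1}|\bar A_i|^2},
\]
truncated to $[-B,B]$. This pilot converges slowly. Its role is to bring $\eta_i-\tilde\theta A_i$ close to $V_i$.

\subsection{Estimating equation}
For $i\in I_2$, build $W$ and $F_v$ from $V_i$, and let $v_i$ be the projection of $A_i$ onto $(V_i+L(V_i))^\perp$. The score is
\[
\psi_i(\theta)=\cU_i(F_{v_i};\tilde\theta)-(\theta-\tilde\theta)\,|v_i|^2\,\cU_i(W;\tilde\theta).
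\]
It is linear in $\theta$, and $\sum_{i\in I_2}\psi_i(\theta)=0$ is solved by
\[
\hat\theta=\tilde\theta+\hat H^{-1}\sum_{i\in I_2}\cU_i(F_{v_i};\tilde\theta),\qquad
\hat H=\sum_{i\in I_2}|v_i|^2\,\cU_i(W;\tilde\theta).
\]

\subsection{Variance estimator and Wald confidence intervals}
We take $\se=|\hat H|^{-1}\{\sum_{i\in I_2}\psi_i(\hat\theta)^2\}^{1/2}$. The Wald interval is $\hat\theta$ plus or minus a normal quantile times $\se$.

\subsection{Unknown features}\label{sec:unknown}
On $I_1$, use (\ref{eq:U}) to estimate without bias the second moment matrix of $(p(e^{\eta_i}),A_i)$. Substitute it for the second moment matrix of $(\eta_i,A_i)$ in $\EE|\Pi_{U^\perp}(\eta_i-\theta A_i)|^2$. Let $(\tilde\theta,\tilde V)$ minimize the result over $|\theta|\le B$ and $r$-dimensional subspaces $U$. Build $W$ and $F_v$ from $\tilde V$, and form the $2T$ moments
\[
\hat m(\theta,v)=\frac1{|I_2|}\sum_{i\in I_2}\cU_i\!\left(\bigl\{F_v(\lambda)-(\theta-\tilde\theta)(v^\top A_i)W(\lambda)\bigr\}\binom{p(\lambda)}{A_i};\ \tilde\theta\right).
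\]
The estimator $\hat\theta_{\rm f}$ is obtained by minimizing $|\hat m(\theta,v)|$ over $|\theta|\le B$ and unit vectors $v\perp L(\tilde V)$.

\section{Theory}
Fix integers $T>r\ge1$ and constants $B\ge2$ and $0<\kappa<1/4$. Positive constants $c$ and $C$, and the meaning of ``large $n$'', depend only on these unless we say otherwise. Define
\[
\rho_n=n^{-1/2}\exp\bigl\{(\log n)^{1-1/(T+5)}\bigr\}=n^{-1/2+o(1)}.
\]

\begin{assumption}[Boundedness and overlap]\label{as:reg}
Model (\ref{eq:model}) holds, and almost surely for every $i$:
\begin{enumerate}[label=(\alph*),nosep]
\item $|\theta_0|\le B$ and $|g_i|_\infty\le B$;
\item $\operatorname{Cov}(A_i\mid V_i,g_i)\succeq\kappa I_T$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Unknown features]\label{as:factor}
The strata are identically distributed. All $V_i$ equal one $r$-dimensional subspace $V$, and $\EE[g_ig_i^\top]\succeq\kappa\Pi_V$.
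\end{assumption}

Subject to overlap, treatment may depend on the unobserved $g_i$ in any way. Assumption~\ref{as:factor} says that all $r$ factors are present, and it is needed only when the features are unknown.

\begin{proposition}[Accuracy of the score]\label{prop:score}
Let $\dim V\le r$ and let $n$ be large. Then $\dim L(V)\le r$. For $|v|\le1$, the polynomials $W$ and $F_v$ are real, have degree at most $Ck$, and have absolute coefficient sum at most $e^{Ck}$. If also $v\perp L(V)$, $|\eta|_\infty\le2B$, and $\dist(\eta,V)\le e^{-2k}$, then for some $C_0=C_0(T,B)$,
\[
1\le W(e^\eta)\le e^{C_0k},\qquad
\bigl|F_v(e^\eta)-(v^\top\eta)W(e^\eta)\bigr|\le 1/n .
\]
\end{proposition}
Thus the bias falls to $1/n$ at a degree that is a fractional power of $\log n$. The proof is in Appendix~\ref{ap:score}. The next two theorems are proved in Appendices~\ref{ap:known} and~\ref{ap:unknown}.

\begin{theorem}[Rate and asymptotic normality]\label{thm:known}
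Let $T>2r$, let the features be known, and let Assumption~\ref{as:reg} hold. For large $n$, the estimator $\hat\theta$ truncated to $[-B,B]$ has mean absolute error at most $\rho_n$. Uniformly over the model,
\[
(\hat\theta-\theta_0)/\se\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\se=o_p(\rho_n).
\]
\end{theorem}

\begin{theorem}[Unknown features]\label{thm:unknown}
Let $T>2r$. Under Assumptions~\ref{as:reg} and~\ref{as:factor}, $\EE|\hat\theta_{\rm f}-\theta_0|\le\rho_n$ for large $n$.
\end{theorem}

Our main result is that the condition $T>2r$ is necessary. Let $R_n=\inf_{\check\theta}\sup\EE|\check\theta-\theta_0|$, where the supremum is over i.i.d.\ strata satisfying Assumption~\ref{as:reg} and the features are known. Let $R_n^{\rm f}$ be the same risk for unknown features under both assumptions.

\begin{theorem}[Sharp threshold]\label{thm:main}
Both $R_n$ and $R_n^{\rm f}$ tend to zero, and
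\[
\lim_{n\to\infty}\frac{\log R_n}{\log n}=\lim_{n\to\infty}\frac{\log R_n^{\rm f}}{\log n}=
\begin{cases}-1/2,&T>2r,\\ \phantom{-}0,&r<T\le2r.\end{cases}
\]
Moreover, if $T>2r$ and $n$ is large, then
\begin{equation}\label{eq:loss}
\exp\bigl\{(\log n)^{1/(2T+5)}\bigr\}\ \le\ \sqrt n\,R_n\ \le\ \exp\bigl\{(\log n)^{1-1/(T+5)}\bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. When $T\le2r$, the hardest designs are small perturbations of stratum intercepts. For example, with $T=2$ and $r=1$, the feature $(1,1)$ allows root-$n$ estimation. For the feature $(1,1+n^{-1/m})$, with $m$ any fixed integer, every estimator has worst-case risk at least $n^{-1/m-o(1)}$. Such designs are exceptional in the following sense.

\begin{corollary}[Almost every design]\label{cor:ae}
For every $T>r$, there is a set $\mathcal V$ of $r$-dimensional subspaces, of full rotation-invariant measure, with two properties.
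\begin{enumerate}[label=(\alph*),nosep]
\item The conclusions of Theorem~\ref{thm:known} hold under each fixed i.i.d.\ law that satisfies Assumption~\ref{as:reg} and $\PP(V_i\in\mathcal V)>0$.
\item Under both assumptions, the conclusion of Theorem~\ref{thm:unknown} holds for each fixed $V\in\mathcal V$.
\end{enumerate}
Here ``large $n$'' may depend on the law or on $V$.
\end{corollary}

\begin{corollary}[Piecewise linear nuisance functions]\label{cor:relu}
Take $n$ i.i.d.\ observations with $Y\mid A,X\sim\mathrm{Poisson}(e^{\theta_0A+g_0(X)})$, where $\theta_0$ and $g_0$ are bounded by $B$ and $\operatorname{Var}(A\mid X)\ge\kappa$. Fix $\gamma>0$ and suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $X\in\RR^d$, and $g_0$ is affine on each cell of a known partition with at most $(1-\gamma)n/(2d+2)$ cells;
\item $X\in\RR$, and $g_0$ is a ReLU network with one known hidden layer of width at most $(1/2-\gamma)n$ and unknown output weights.
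\end{enumerate}
Then there is an asymptotically valid Wald interval for $\theta_0$ of length $O_p(n^{-1/2+o(1)})$, uniformly over $g_0$, the propensity score, and the law of $X$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{ap:cor}.

\begin{remark}[Overdispersion]
A constant feature allows any bounded stratum-level frailty on the log scale. The risk bounds of Theorems~\ref{thm:known} and~\ref{thm:unknown} also hold for negative binomial counts of known size $\nu$. One divides the factorial moment of order $j$ in (\ref{eq:U}) by $\prod_{l<j}(1+l/\nu)$. This preserves unbiasedness and the moment bound (\ref{eq:moment}), and the risk bounds use nothing else about the count distribution.
\end{remark}

\section{Conclusion}
In the Poisson model, inference at nearly the parametric rate does not require a consistent nuisance estimator. For stratum-specific linear nuisance functions, it is possible for all designs exactly when there are more than two observations per nuisance coefficient.

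The results have limits. First, they are asymptotic, and the $o(1)$ terms decay very slowly. We report no numerical study and do not claim that this tuning is useful at realistic sample sizes. The exact exponent in (\ref{eq:loss}) is also open. Second, the score uses high factorial moments. Unlike the score of \citet{zhou}, it is not valid under a model for the mean alone. Third, the strata have bounded size. We do not know whether the ratio of one half also governs Poisson regression with proportionally many arbitrary covariates.

\begin{thebibliography}{99}\small
\bibitem[Ahn et~al.(2013)]{als} Ahn, S.~C., Lee, Y.~H., and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. \emph{J. Econometrics}, 174:1--14.
\bibitem[Beyhum et~al.(2026)]{bdpw} Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
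\bibitem[Bonhomme(2012)]{bon12} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.
\bibitem[Bonhomme et~al.(2026)]{bjw} Bonhomme, S., Jochmans, K., and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\bibitem[Cai and Low(2011)]{cl} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041.
\bibitem[Chamberlain(1992)]{cham92} Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60:567--596.
\bibitem[Chamberlain(2010)]{cham10} Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica}, 78:159--168.
\bibitem[Chang and Kuchibhotla(2026)]{ck} Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
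\bibitem[Chen et~al.(2021)]{cfw} Chen, M., Fern\'andez-Val, I., and Weidner, M. (2021). Nonlinear factor models for network and panel data. \emph{J. Econometrics}, 220:296--324.
\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68.
\bibitem[Coman and Poletsky(2003)]{cp03} Coman, D. and Poletsky, E.~A. (2003). Bernstein--Walsh inequalities and the exponential curve in $\mathbb C^2$. \emph{Proc. Amer. Math. Soc.}, 131:879--887.
\bibitem[Coman and Poletsky(2010)]{cp10} Coman, D. and Poletsky, E.~A. (2010). Polynomial estimates, exponential curves and Diophantine approximation. \emph{Math. Res. Lett.}, 17:1125--1136.
\bibitem[Dhaene and Weidner(2023)]{dw} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. \emph{SERIEs}, 14:379--416.
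\bibitem[Hausman et~al.(1984)]{hhg} Hausman, J., Hall, B.~H., and Griliches, Z. (1984). Econometric models for count data with an application to the patents--R\&D relationship. \emph{Econometrica}, 52:909--938.
\bibitem[Holtz-Eakin et~al.(1988)]{hnr} Holtz-Eakin, D., Newey, W., and Rosen, H.~S. (1988). Estimating vector autoregressions with panel data. \emph{Econometrica}, 56:1371--1395.
\bibitem[Kiefer and Wolfowitz(1956)]{kw} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906.
\bibitem[Lepski et~al.(1999)]{lns} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.
\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32.
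\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem[Robins et~al.(2008)]{hoif} Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.
\bibitem[Wu and Yang(2016)]{wy} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62:3702--3720.
\bibitem[Zhou et~al.(2026)]{zhou} Zhou, N., Shepherd, B.~E., and Xiang, Q. (2026). Debiased machine learning for count data: a partially linear Poisson model based on neural networks. arXiv:2610.07500.
\end{thebibliography}

\appendix
\section*{Appendix}
Throughout, $n$ is large. From (\ref{eq:tuning}),
\[
s=J^{T+2}=o(k),\qquad sJ^2=k^2/s=N,\qquad kD\ge N .
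\]
Also, $k^{Ck}/\sqrt n=o(\rho_n)$ for every fixed $C$.

\section{Proof of the accuracy of the score}\label{ap:score}

\step{1}{The resonant vectors span at most $r$ dimensions}
Suppose that $r+1$ resonant vectors are independent, and make them the columns of a matrix. Its Gram determinant is a positive integer, so its singular values have product at least one. Each singular value is at most $\sqrt{r+1}\,J$. The smallest is at most $\sqrt{r+1}\,J^{-T-1}$, because projecting the columns onto $V$ gives rank at most $r$. The product is therefore $O(J^{r-T-1})$, a contradiction.

\step{2}{Size of the terms}
The product $Q$ has $O(J^{T+1})$ quadratic factors, and $|a_\ell|\le J^{T+1}$. Each factor has modulus at most $J^{2T+2}(1+|\zeta|)^2$. Hence every product $Q_*$ of some of these factors satisfies
\begin{equation}\label{eq:Qbound}
(1+|\zeta|)\,|Q_*(\zeta)|\le\exp\{\epsilon_ns(1+|\zeta|)\},\qquad \epsilon_n=C(\log J)/J\to0 .
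\end{equation}
So (\ref{eq:Theta}) converges locally uniformly and defines an entire periodic function. It is real on $\RR^T$, as the terms $\pm\ell$ are conjugate.

Let $|\eta|_\infty\le2B$ and $\zeta=\eta+2\pi\ii\ell$ with $\ell\ne0$. Then $\operatorname{Re}\zeta^\top\zeta=|\eta|^2-4\pi^2|\ell|^2$, and (\ref{eq:Qbound}) gives
\begin{equation}\label{eq:term}
(1+|\zeta|)\,\bigl|Q_*(\zeta)e^{s\zeta^\top\zeta}\bigr|\le e^{s|\eta|^2}e^{-30s|\ell|^2}.
\end{equation}
Here $e^{s|\eta|^2}\le e^k$ and $\sum_{\ell\ne0}e^{-15s|\ell|^2}=o(1)$. Since $Q(\eta)\ge1$, we also get $\Theta_1(\eta)\ge1/2$.

\step{3}{Cancellation near $V$}
Let $h(\zeta)=v^\top\zeta$ with $|v|\le1$ and $v\perp L(V)$, and let $\dist(\eta,V)\le e^{-2k}$. With $\zeta_\ell=\eta+2\pi\ii\ell$,
\[
\Theta_h(\eta)-(v^\top\eta)\Theta_1(\eta)=\sum_{\ell\in\ZZ^T}2\pi\ii\,(v^\top\ell)\,Q(\zeta_\ell)\,e^{s\zeta_\ell^\top\zeta_\ell}.
\]
The resonant terms vanish. By (\ref{eq:term}), the terms with $|\ell|>J$ contribute at most $e^ke^{-15sJ^2}=e^kn^{-15}$.

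For $\ell\in\mathcal N$, we have $a_\ell^\top\zeta_\ell=\tau+\ii$ with $\tau=a_\ell^\top\eta$. Because $a_\ell\perp V$, $|\tau|\le J^{T+1}e^{-2k}$. The factor of $Q(\zeta_\ell)$ indexed by $\ell$ thus has modulus
\[
|\tau(\tau+2\ii)|^D\le(3J^{T+1}e^{-2k})^D\le e^kn^{-2}.
\]
Apply (\ref{eq:term}) to the remaining factors and sum over $\ell$. Altogether,
\begin{equation}\label{eq:cancel}
|\Theta_h(\eta)-(v^\top\eta)\Theta_1(\eta)|\le2e^{2k}n^{-2}.
\end{equation}

\step{4}{Truncation}
Let $h=1$ or $h(\zeta)=v^\top\zeta$ with $|v|\le1$. Unfolding the sum in the formula for Laurent coefficients gives, for any $x\in\RR^T$,
\[
c_z(h)=(2\pi)^{-T}\int_{\RR^T}(hQ)(x+\ii y)\exp\{s(x+\ii y)^\top(x+\ii y)-z^\top(x+\ii y)\}\,dy .
\]
These coefficients are real. Take $x=z/(2s)$, so that the exponent equals $-|z|^2/(4s)-s|y|^2$. By (\ref{eq:Qbound}), $|hQ|\le\exp\{s+s(|x|^2+|y|^2)/2\}$. Therefore
\[
|c_z(h)|\le\exp\{s-|z|^2/(8s)\}.
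\]
This gives the stated bound on the coefficients of (\ref{eq:F}), and hence the upper bound on $W$. The degree bound is immediate.

If $|z|>10k$, then $e^{z^\top\eta}\le e^{|z|^2/(16s)}$, since $k/s\to\infty$. Dropping these terms changes $\Theta_h(\eta)$ by at most
\[
e^se^{-100N/32}\sum_{z\in\ZZ^T}e^{-|z|^2/(32s)}\le n^{-2}.
\]
For $|\eta|_\infty\le2B$, the prefactor in (\ref{eq:F}) lies in $[4,e^{Ck}]$. Step 2 now gives $W(e^\eta)\ge1$. By (\ref{eq:cancel}), $|F_v(e^\eta)-(v^\top\eta)W(e^\eta)|\le e^{Ck}n^{-2}\le1/n$. This proves Proposition~\ref{prop:score}.\qed

\section{Proof of the rate and asymptotic normality}\label{ap:known}
We condition on all $(V_i,g_i)$.

\step{1}{Moments}
Call a polynomial \emph{admissible} if it has degree $O(k)$ and absolute coefficient sum $e^{O(k)}$. Products of boundedly many admissible polynomials are admissible. The polynomial $p$ exists and is admissible, because the series
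\[
\log\lambda=2B-\sum_{j\ge1}(1-\lambda e^{-2B})^j/j
\]
converges geometrically on $[e^{-2B},e^{2B}]$. Since $\EE Y_{it}^j\le j!\,\EE e^{Y_{it}}\le Cj!$, Minkowski's inequality gives
\begin{equation}\label{eq:moment}
\EE\bigl[\cU_i(F;\theta)^4\mid A_i,g_i\bigr]\le k^{Ck}
\end{equation}
for admissible $F$ and $|\theta|\le B$. We call an event \emph{likely} if it fails with probability at most $k^{Ck}/n$. Such failures add $o(\rho_n)$ to the risk of a bounded estimator.

\step{2}{The pilot}
Overlap gives $\EE|\bar A_i|^2\ge\kappa(T-r)$. Since $\bar A_i^\top g_i=0$,
\[
\EE\bigl[\cU_i(\bar A_i^\top p(\lambda);0)\mid A_i\bigr]=\theta_0|\bar A_i|^2+O(e^{-bk}).
\]
By (\ref{eq:moment}) and Chebyshev's inequality, it is likely that $|\tilde\theta-\theta_0|\le Ce^{-bk}$. This step needs only $T>r$. On this event, every vector $\tilde\eta_i=g_i+(\theta_0-\tilde\theta)A_i$ satisfies $|\tilde\eta_i|_\infty\le B+1$ and $\dist(\tilde\eta_i,V_i)\le e^{-3k}$.

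\step{3}{The rate}
Because $T>2r$, we have $V_i+L(V_i)\ne\RR^T$, so $\EE|v_i|^2\ge\kappa$. It is therefore likely that
\begin{equation}\label{eq:rank}
\sum_{i\in I_2}|v_i|^2\ge cn .
\end{equation}
This is the only use of $T>2r$. Now condition on the first half of the sample and on all treatments, within these two likely events.

We have $v_i^\top\tilde\eta_i=(\theta_0-\tilde\theta)|v_i|^2$, and $F_v$ is linear in $v$. Proposition~\ref{prop:score} thus gives
\[
|\EE\psi_i(\theta_0)|\le|v_i|/n,\qquad \EE\hat H\ge cn .
\]
By (\ref{eq:moment}), it is likely that $\hat H\ge cn/2$, and $\EE|\sum_i\psi_i(\theta_0)|\le k^{Ck}\sqrt n$. The identity
\[
\hat\theta-\theta_0=\hat H^{-1}\sum_{i\in I_2}\psi_i(\theta_0)
\]
then bounds the risk of the truncated estimator by $k^{Ck}/\sqrt n\le\rho_n$.

\step{4}{Normality}
We first bound the variance of the score from below. Suppose $v_i\ne0$, and shift the log-means of $Y_i$ by $e^{-3k}v_i/|v_i|$. Proposition~\ref{prop:score} still applies, and shows that the mean of $\psi_i(\theta_0)$ increases by at least $|v_i|(e^{-3k}-2/n)$. The $\chi^2$ divergence between the two Poisson laws is at most $Ce^{-6k}$. By the Cauchy--Schwarz inequality, $\operatorname{Var}\psi_i(\theta_0)\ge c|v_i|^2$.

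Hence $\sigma_n^2=\sum_{i\in I_2}\operatorname{Var}\psi_i(\theta_0)\ge cn$. The means of the scores sum to $O(1)$, and their fourth moments sum to at most $nk^{Ck}=o(\sigma_n^4)$. Lyapunov's theorem and Chebyshev's inequality give
\[
\sigma_n^{-1}\sum_{i\in I_2}\psi_i(\theta_0)\xrightarrow{d}N(0,1),\qquad
\sigma_n^{-2}\sum_{i\in I_2}\psi_i(\theta_0)^2\xrightarrow{p}1 .
\]
Finally,
\[
\sum_{i\in I_2}\{\psi_i(\hat\theta)-\psi_i(\theta_0)\}^2=(\hat\theta-\theta_0)^2\sum_{i\in I_2}|v_i|^4\cU_i(W;\tilde\theta)^2=O_p(k^{Ck})=o_p(\sigma_n^2).
\]
So $\se=(1+o_p(1))\sigma_n/\hat H$, which proves both remaining claims. Every bound holds along any sequence of laws in the model, so the convergence is uniform. This proves Theorem~\ref{thm:known}.\qed

\section{Proof for unknown features}\label{ap:unknown}
We drop the stratum index.

\step{1}{A rank inequality}
Let $u=(u_1,u_2)\in V\times\RR^T$ and $Z=u_1^\top g+u_2^\top A$. Conditioning on $g$ gives $\EE Z^2\ge\kappa|u_2|^2$. Assumption~\ref{as:factor} gives $\sqrt\kappa\,|u_1|\le(\EE Z^2)^{1/2}+\sqrt T|u_2|$. Together,
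\begin{equation}\label{eq:coerce}
\EE(u_1^\top g+u_2^\top A)^2\ge c|u|^2 .
\end{equation}

\step{2}{The pilot}
By (\ref{eq:moment}), it is likely that the estimated second moment matrix is within $Ce^{-bk}$ of that of $(\eta,A)$. The population criterion vanishes at $(\theta_0,V)$, so it is then at most $Ce^{-bk}$ at $(\tilde\theta,\tilde V)$. For a unit vector $v\perp\tilde V$, apply (\ref{eq:coerce}) to $u=(\Pi_Vv,(\theta_0-\tilde\theta)v)$. As $V$ and $\tilde V$ have equal dimension, this yields
\begin{equation}\label{eq:pilotf}
|\tilde\theta-\theta_0|+\|\Pi_V-\Pi_{\tilde V}\|\le Ce^{-bk/2}.
\end{equation}
Again only $T>r$ is needed. Condition on a first half for which (\ref{eq:pilotf}) holds. Then Proposition~\ref{prop:score}, with subspace $\tilde V$, applies to $\tilde\eta=g+(\theta_0-\tilde\theta)A$. Also $p(e^{\tilde\eta})=g+O(e^{-bk/2})$.

\step{3}{The second stage}
Let $m=\EE\hat m$. The function $\hat m$ is linear in $(v,\theta v)$, so by (\ref{eq:moment}) the quantity $\mathcal E=\sup_{\theta,v}|\hat m-m|$ has mean at most $k^{Ck}/\sqrt n$.

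For a unit vector $v\perp L(\tilde V)$, put $u=(\Pi_Vv,(\theta_0-\theta)v)$ and $Z=v^\top g+(\theta_0-\theta)v^\top A$. By Proposition~\ref{prop:score},
\[
m(\theta,v)=\EE\left[W(e^{\tilde\eta})\,Z\binom{p(e^{\tilde\eta})}{A}\right]+O(1/n).
\]
Take the inner product with $u$. Using $1\le W\le e^{C_0k}$, $|Z|\le C|u|$, and (\ref{eq:coerce}),
\[
u^\top m(\theta,v)\ge c|u|^2-Ce^{(C_0-b/2)k}|u|^2-C|u|/n .
\]
Since $b>2C_0$, we conclude that $|\theta-\theta_0|\le|u|\le C\{|m(\theta,v)|+1/n\}$.

Because $T>2r$, some unit vector $v_*$ is orthogonal to $V+L(\tilde V)$. At $(\theta_0,v_*)$ we have $Z=0$, so $|m(\theta_0,v_*)|\le C/n$. At the minimizer of $|\hat m|$, it follows that $|m|\le2\mathcal E+C/n$. Thus $|\hat\theta_{\rm f}-\theta_0|\le C(\mathcal E+1/n)$, which proves Theorem~\ref{thm:unknown}.\qed

\section{Proof of the sharp threshold}\label{ap:lower}
The two pilots show that $R_n\to0$ and $R_n^{\rm f}\to0$ whenever $T>r$. Theorems~\ref{thm:known} and~\ref{thm:unknown} give the upper bounds for $T>2r$.

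For the lower bounds we use Le Cam's inequality. If two laws in the model have treatment effects $0$ and $\Delta$, and their samples are at total variation distance $d_n$, then the minimax risk is at least $\Delta(1-d_n)/2$. Varying $\theta_0$ alone gives $R_n,R_n^{\rm f}\ge c/\sqrt n$. It remains to treat $T\le2r$ and the first inequality in (\ref{eq:loss}).

\subsection{No polynomial rate when $T\le 2r$}

\begin{lemma}\label{lem:curve}
For each integer $m\ge1$ there is $C_m$ with the following property. For every $K\ge1$ and every polynomial $G(x,u)=\sum_{j\le K}\sum_{l\le m}c_{jl}x^ju^l$,
\[
\int_{-1}^1|G(e^\alpha,\alpha)|\,d\alpha\ge e^{-C_mK}\max_{j,l}|c_{jl}| .
\]
\end{lemma}
\begin{proof}
The constant $C_m$ may change from line to line. Take $\max|c_{jl}|=1$. Let $f(\alpha)=G(e^\alpha,\alpha)$, and let $S$ be the segment from $0$ to $2\pi\ii(m+1)$.

For $\phi\in[0,2\pi]$, the values $f(\ii\phi+2\pi\ii j)$, $0\le j\le m$, are values of the polynomial $G(e^{\ii\phi},\cdot)$ at $m+1$ points spaced $2\pi$ apart. Lagrange interpolation bounds each of its coefficients $\sum_jc_{jl}e^{\ii j\phi}$ by $C_m\max_S|f|$. Fourier inversion in $\phi$ then gives $\max_S|f|\ge1/C_m$.

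On the disc $|\alpha|\le4\pi(m+1)$, both $|f|$ and $|f'|$ are at most $M_2=e^{C_mK}$. Let $M_1=\max_{[-1,1]}|f|$. The two-constants theorem \citep{ransford} gives $|f|\le M_1^\omega M_2^{1-\omega}$, where $\omega$ is the harmonic measure of $[-1,1]$ in the slit disc. On $S$, $\omega$ is bounded below by a positive constant that depends only on $m$. Hence $M_1\ge e^{-C_mK}$. By the bound on $f'$, $|f|\ge M_1/2$ on a subinterval of length $M_1/(2M_2)$, and the lemma follows.
\end{proof}

\step{1}{Two laws for a pair of counts}
First let $T=2$ and $r=1$. Fix $m\ge1$ and set
\[
\delta=n^{-1/m},\qquad K=\lceil2N/\log N\rceil,\qquad \Delta=\delta e^{-C_*K}=n^{-1/m-o(1)},
\]
where $C_*$ is large and depends on $m$. The baseline is $g=\alpha(1,1+\delta)^\top$ with $|\alpha|\le1$. Write the two Poisson means as $(x,xe^{\delta u})$. If $\theta_0=0$, then $(x,u)=(e^\alpha,\alpha)$. If $\theta_0=\Delta$ and $A=a$, then $(x,u)$ equals
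\[
(x_a,u_a)=\bigl(e^{\alpha+\Delta a_1},\ \alpha+(a_2-a_1)\Delta/\delta\bigr).
\]
In both cases $|x|\le3$ and $|u|\le2$.

Under $P_1$, let $\theta_0=\Delta$, and let $A$ and $\alpha$ be independent and uniform. For $G$ as in Lemma~\ref{lem:curve} and uniform $\alpha$, define
\[
\Lambda_a(G)=\EE\{G(x_a,u_a)-G(e^\alpha,\alpha)\}.
\]
If $C_*$ is large enough, the mean value theorem and the lemma give
\[
|\Lambda_a(G)|\le(\Delta/\delta)e^{C_mK}\max|c_{jl}|\le e^{-K}\,\EE|G(e^\alpha,\alpha)| .
\]
By the Hahn--Banach theorem, there is a function $q_a$ with $|q_a|\le e^{-K}$ such that $\Lambda_a(G)=\EE[q_a(\alpha)G(e^\alpha,\alpha)]$ for all these $G$. Taking $G=1$ shows that $\EE q_a=0$.

Under $P_0$, let $\theta_0=0$, let $A$ be uniform, and let $\alpha$ have density $(1+q_a)/2$ given $A=a$. Then $\EE[x^ju^l\mid A]$ is the same under $P_0$ and $P_1$ for all $j\le K$ and $l\le m$.

\step{2}{The two laws are indistinguishable}
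View the probability vector of $\mathrm{Poisson}(x)\otimes\mathrm{Poisson}(xe^{\delta u})$ as an entire function of $(x,u)$ with values in $\ell^1(\mathbb N^2)$. Its norm is at most $e^{8|x|}$ when $|u|\le1/\delta$. By Cauchy's estimate, the coefficient of $x^ju^l$ has norm at most $e^{8R}R^{-j}\delta^l$ for every $R>0$.

The terms with $j\le K$ and $l\le m$ have equal expectations under the two laws. Use $R=6$ for the terms with $l>m$, and $R=K$ for those with $j>K$. The total variation distance between the laws of $(A,Y)$ is then at most
\[
C(2\delta)^{m+1}+C(3e^8/K)^K=o(1/n).
\]

\step{3}{General $r<T\le2r$}
Form a stratum from $r$ independent copies of the pair, and delete the second observation from $2r-T$ of them. The distance per stratum is still $o(1/n)$. The feature space $V$ has dimension $r$ and is the same under both laws. Under both laws, $|g|_\infty\le2$,
\[
\operatorname{Cov}(A\mid g)=I_T/4+o(1)\ \text{uniformly},\qquad
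\EE[gg^\top]\succeq(1/3-o(1))\Pi_V .
\]
So Assumptions~\ref{as:reg} and~\ref{as:factor} hold, and both minimax risks are at least $\Delta/3=n^{-1/m-o(1)}$. Since $m$ is arbitrary, the limit in Theorem~\ref{thm:main} is zero.

\subsection{The loss relative to root-$n$}

\step{1}{A design that encodes the counts}
For $w$ uniform on $[1,2]^T$ and $z\in\ZZ^T\setminus\{0\}$, we have $\PP(|w^\top z|\le|z|^{-T})\le C|z|^{-T-1}$. By the Borel--Cantelli lemma, we may fix $w$ with $|w^\top z|\ge c|z|^{-T}$ for all such $z$. Let $V$ contain $w$. Set
\[
K=\lfloor(N/10)^{1/(2T+4)}\rfloor,\qquad M=K^{2T+4},\qquad\Delta=2^K/\sqrt n .
\]
For $y\in\mathbb N^T$, write $\xi_y=e^{-w^\top y/M}=\cos^2\phi_y$ with $\phi_y\in[0,\pi/2)$. Let $H_y=\sum_{j=0}^M\xi_y^j$, so that $1\le H_y\le M+1$.

Let $\mathcal Y=\{y:|y|_1\le K\}$. On the range $0\le x\le 2K$, the map $\phi\mapsto x=-M\log\cos^2\phi$ has derivative $2M\tan\phi\le4\sqrt{MK}$. The angles $\phi_y$, $y\in\mathcal Y$, therefore lie in $[0,\pi/4]$ and are separated by at least $cK^{-T}/\sqrt{MK}$.

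\step{2}{Decoding by a polynomial}
With $m=M/K$, consider the Jackson-type kernel
\[
\Gamma(\phi)=\Bigl(\frac{\sin m\phi}{m\sin\phi}\Bigr)^{2K}\in[0,1].
\]
For $y'\in\mathcal Y\setminus\{0\}$, the function $\Gamma(\phi-\phi_{y'})+\Gamma(\phi+\phi_{y'})$ is an even trigonometric polynomial in $2\phi$ of degree at most $M$. It therefore equals $G_{y'}(\cos^2\phi)$ for a polynomial $G_{y'}$ of degree at most $M$. The separation in Step 1, multiplied by $m$, is at least $c\sqrt K$. Hence
\[
|G_{y'}(\xi_y)-\mathbf 1\{y=y'\}|\le2\cdot4^{-K}\qquad(y\in\mathcal Y).
\]
Define the vector polynomial $G(\xi)=\sum_{y'}y'H_{y'}G_{y'}(\xi)=\sum_{j=0}^Mq_j\xi^j$. Then $|G|\le K^C$ on $[0,1]$, and
\begin{equation}\label{eq:decode}
|G(\xi_y)-yH_y|\le K^C4^{-K}\qquad(y\in\mathcal Y).
\end{equation}
By Bernstein's lemma \citep{ransford}, a polynomial of degree $M$ bounded by one on $[0,1]$ is bounded by $(3+\sqrt{10})^M$ on the unit circle. Cauchy's estimate then gives $|q_j|\le K^C7^M\le n^{1/4}$.

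\step{3}{Two laws}
Let $g$ take the values $-jw/M$ for $j=0,\ldots,M$. Define the joint probabilities of $j$ and $A=a$ by
\begin{align*}
P_0:&\quad\theta_0=0,& \PP(j,a)&\propto(1+\Delta a^\top q_j)\exp\Bigl\{\sum_te^{-jw_t/M}\Bigr\},\\
P_1:&\quad\theta_0=\Delta,& \PP(j,a)&\propto\exp\Bigl\{\sum_te^{-jw_t/M+\Delta a_t}\Bigr\}.
\end{align*}
Under both laws, $\PP(A=a\mid g)=2^{-T}+o(1)$ uniformly, so Assumption~\ref{as:reg} holds. Writing $y!=\prod_ty_t!$, the laws of $(A,Y)$ are proportional to
\[
f_0(a,y)=\frac{H_y+\Delta a^\top G(\xi_y)}{y!},\qquad f_1(a,y)=\frac{H_ye^{\Delta a^\top y}}{y!}\ge\frac1{y!}.
\]
Expand the exponential to first order in $\Delta$. Use (\ref{eq:decode}) on $\mathcal Y$, and use $\sum_{|y|_1=j}1/y!=T^j/j!$ outside $\mathcal Y$. This gives
\[
\sum_{a,y}(\sqrt{f_0}-\sqrt{f_1})^2\le\sum_{a,y}\frac{(f_0-f_1)^2}{f_1}\le K^C\bigl(\Delta^216^{-K}+\Delta^4\bigr)=o(1/n).
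\]
Since $\sum f_1\ge1$, normalizing $f_0$ and $f_1$ multiplies this bound by at most four. The two samples therefore have vanishing total variation distance, and $R_n\ge\Delta/3$. As $2^K/3\ge\exp\{N^{1/(2T+5)}\}$ for large $n$, the proof of Theorem~\ref{thm:main} is complete.\qed

\section{Proofs of the corollaries}\label{ap:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Let $\mathcal V$ consist of the subspaces for which some $c_V>0$ satisfies $\dist(\ell,V)\ge c_V|\ell|^{-T}$ for all $\ell\in\ZZ^T\setminus\{0\}$. For a uniformly random $V$, the event $\dist(\ell,V)\le|\ell|^{-T}$ has probability at most $C|\ell|^{-T-1}$. This is summable, so $\mathcal V$ has full measure.

If $V\in\mathcal V$, then $L(V)=\{0\}$ for large $n$. In case (a), $\PP\{L(V_i)=\{0\}\}$ is thus eventually bounded away from zero. So (\ref{eq:rank}) is likely, and the rest of Appendix~\ref{ap:known} is unchanged.

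In case (b), (\ref{eq:pilotf}) gives $\dist(\ell,\tilde V)\ge c_VJ^{-T}-CJe^{-2k}>J^{-T-1}$ for $0<|\ell|\le J$. Hence $L(\tilde V)=\{0\}$, and the vector $v_*$ in Appendix~\ref{ap:unknown} exists because $T>r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Condition on the covariates. By Theorem~\ref{thm:known}, it suffices to find a number of disjoint strata proportional to $n$, with fixed $T>2r$.

In case (a), take $r=d+1$ and $T=2d+3$, and form strata within cells. Each cell leaves at most $2d+2$ observations unused, so at least $\gamma n$ are used.

In case (b), choose $T=2r+1$ with $r\ge2$ and $\gamma T>2$. Sort the covariates and group them consecutively into sets of size $T$. If the interior of a group's range contains at most $r-2$ breakpoints of the network, then $g_0$ on that group lies in a known space of dimension at most $r$. At most $(1/2-\gamma)n/(r-1)$ groups fail this condition. Since $(1/2-\gamma)T<r-1$, a fixed positive fraction of the groups remain.
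\end{proof}

\end{document}
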